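# Bounding the Rank of Adjacency Tensors by Shared Dicliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank needed to express multi-relational data determines the cost of factorizing it. Nickel, Jiang and Tresp bounded this rank from above by the sum of the diclique partition numbers of the relations, and from below by a number of strongly connected components. We tighten their upper bound by letting relations share dicliques, and we prove a lower bound in terms of the same quantity. If the two entity modes have rank at most $r$, then one family of $\exp(\tilde O(r^{2/3}))$ dicliques suffices to partition every relation, regardless of the number of entities and relations. To our knowledge, this is the first bound for the log-rank conjecture for third-order tensors whose exponent is sublinear in $r$. We also obtain a sublinear exponent for tensors of every fixed order.

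## 1 Introduction

Factorization models such as RESCAL [11] represent a knowledge graph by a low-rank tensor. It is therefore useful to know which properties of the graph make its rank small or large. For an adjacency tensor $\mathbf Y$ with relations $\Gamma_1,\dots,\Gamma_K$, the main theorem of Nickel, Jiang and Tresp [10] states that

$$\sum_{k=1}^K \mathrm{dp}(\Gamma_k)\;\ge\;\theta\;\ge\;\max_k \mathrm{scc}_+(\Gamma_k). \tag{1}$$

Here $\theta$ is the tensor rank or the rank of either entity mode, $\mathrm{dp}$ is the diclique partition number, and $\mathrm{scc}_+$ counts nontrivial strongly connected components. The two sides can be far apart. The upper bound pays for a diclique once in every relation that uses it, and the lower bound vanishes on acyclic data. Bounds in terms of the dimensions alone, such as the recent $(1/3+o(1))n^2$ bound for $n\times n\times n$ tensors [1], do not reflect the structure of the graph.

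For one relation of rank $r$, the accuracy of the upper bound is the subject of the log-rank conjecture [8]. Lovett [9] proved $\log\mathrm{dp}=O(\sqrt r\log r)$, and Sudakov and Tomon [15] improved this to $O(\sqrt r)$. Draisma, Kushilevitz and Weinreb [2] raised the corresponding question for tensors. Hambardzumyan, Lovett and Shirley state it as a conjecture [5, Conjecture 4.1] and prove a polynomial bound when the pieces may overlap and cancel.

For partitions of tensors, we know of no earlier bound in terms of the rank alone that improves on the elementary $2^{O(r)}$. The matrix results do not directly give one. Applied to each relation, they lose a factor $K$, which can be exponential in $r$. Applied to an unfolding, they produce arbitrary sets of object–relation pairs, where product sets are needed.

In section 2 we reduce the exponent from $r$ to $r^{2/3}$, up to logarithmic factors, and use this to strengthen (1). Section 3 treats relations of higher arity.

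**Preliminaries** A relation is a digraph $\Gamma_k=(\mathcal V,\mathcal E_k)$. The adjacency tensor of $\mathcal G=\{\Gamma_k\}_{k=1}^K$ has $y_{ijk}=1$ if $(i,j)\in\mathcal E_k$, and $y_{ijk}=0$ otherwise. Logarithms are natural unless a base is shown.

**Definition 1.** *A diclique is an edge set $A\times B$. The number $\mathrm{dp}(\Gamma)$ is the least number of dicliques that partition the edges of $\Gamma$.*

In a loopless digraph, $A$ and $B$ are automatically disjoint. If there are loops, we allow them to intersect.

**Definition 2.** *The shared diclique partition number $\mathrm{sdp}(\mathcal G)$ is the least size of a family of dicliques such that every $\mathcal E_k$ is a disjoint union of members of the family.*

We regard a tensor of order $\ell$ as a function on a *box* $A_1\times\dots\times A_\ell$ of finite nonempty sets. The *density* of a sub-box is the fraction of cells it contains. A sub-box is *monochromatic* if the tensor is constant on it.

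**Definition 3.** *For a binary tensor $\mathbf Y$, the number $\chi(\mathbf Y)$ is the least number of monochromatic boxes that partition its domain.*

Fixing all indices except the $n$-th gives a mode-$n$ *fiber*. Fixing only the $n$-th gives a mode-$n$ *slice*. The fibers and the slices of mode $n$ span spaces of the same dimension, the *mode rank* $r_n$. The tensor rank $\text{t-rank}(\mathbf Y)$ is the least number of outer products that sum to $\mathbf Y$. We use the following elementary facts.

- Restriction to a sub-box does not increase mode ranks. Adding a constant increases each by at most one.
- A linear combination of mode-1 slices has mode ranks at most $r_2,\dots,r_\ell$.
- We have $r_n\le\text{t-rank}(\mathbf Y)$, and $r_3\le r_1r_2$ if $\ell=3$.
- A binary tensor has at most $2^{r_n}$ distinct mode-$n$ slices, because $r_n$ suitable entries determine a slice.

## 2 On the Combinatorial Complexity of Low-Rank Relational Data

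Our main theorem bounds the rank from both sides by a single graph parameter, with no dependence on the number of entities or relations.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\mathbf Y\neq0$ be the adjacency tensor of $\mathcal G=\{\Gamma_k\}_{k=1}^K$, and let $\tau=\log\mathrm{sdp}(\mathcal G)$. Then*

$$\sum_{k=1}^K\mathrm{dp}(\Gamma_k)\;\ge\;\mathrm{sdp}(\mathcal G)\;\ge\;\theta\;\ge\;\max\left\{\max_k\mathrm{scc}_+(\Gamma_k),\ \frac{c\,\tau^{3/2}}{\log^4(2+\tau)}\right\},$$

*where $\theta$ is either $\text{t-rank}(\mathbf Y)$ or $\max(r_1,r_2)$.*

The term $\mathrm{scc}_+$ is taken from (1). The new lower bound comes from the following result.

**Theorem 2.** *Let $r\ge1$. Every binary third-order tensor with $r_1,r_2\le r$ satisfies*

$$\log\chi(\mathbf Y)=O\big(r^{2/3}\log^{8/3}(2r)\big).$$

We first find a large box that is nearly monochromatic, then make it monochromatic, and finally turn such boxes into a partition. This outline follows Lovett [9], but the first and last steps need new arguments for tensors. We start with a classical normalization due to Kiefer and Wolfowitz [6].

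**Lemma 1.** *Let $V$ be a space of real functions on a finite set $A$, of dimension $d\ge1$. There are a probability distribution $\pi$ on $A$ and vectors $a_i\in\mathbb R^d$ such that $V=\{i\mapsto a_i^\top x: x\in\mathbb R^d\}$ and*

$$\sum_i\pi_i\,a_ia_i^\top=I,\qquad \|a_i\|^2\le d\quad\text{for all } i\in A.$$

*Proof.* Let $x_i$ be the vector of values at $i$ of a basis of $V$. Choose $\pi$ to maximize the determinant of $\Sigma=\sum_i\pi_ix_ix_i^\top$. The maximum is positive because the $x_i$ span $\mathbb R^d$. The derivative of $\log\det((1-t)\Sigma+tx_ix_i^\top)$ at $t=0$ is $x_i^\top\Sigma^{-1}x_i-d$, and it cannot be positive. Set $a_i=\Sigma^{-1/2}x_i$. $\square$

For matrices, Rothvoß [14] finds nearly monochromatic rectangles by Gaussian rounding. In our construction the two entities shift the mean of a Gaussian vector, while the relation changes its covariance. The covariance favors some cells for reasons unrelated to their values. We therefore build two random boxes with the same unwanted bias and choose between them afterwards. That final choice is the averaging argument familiar from protocols with postselection [3, 4].

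**Lemma 2.** *Let $r,\lambda\ge1$ and $\Lambda=\max\{(\lambda r)^{2/3},\lambda\sqrt r\}$. Every binary third-order tensor with $r_1,r_2\le r$ has a sub-box of density at least $\frac18e^{-60\Lambda}$ on which it is constant apart from a fraction at most $4e^{-\lambda}$ of the cells.*

*Proof.* Assume $\mathbf Y\ne0$. Applying lemma 1 to the spans of the mode-1 and mode-2 fibers gives a factorization $y_{ijk}=a_i^\top R_kb_j$ and distributions $\pi,\pi'$. Since the entries are binary,

$$\|R_kb_j\|^2=\sum_i\pi_iy_{ijk}^2\le1,\qquad \|R_k^\top a_i\|^2=\sum_j\pi'_jy_{ijk}^2\le1,$$

and $\|R_k\|_F^2=\sum_j\pi'_j\|R_kb_j\|^2\le1$. Put

$$u_i=\sqrt{\Lambda/r}\;a_i,\qquad v_j=\sqrt{\Lambda/r}\;b_j,\qquad M_k=(\lambda r/\Lambda)R_k.$$

Then $u_i^\top M_kv_j=\lambda y_{ijk}$. The definition of $\Lambda$ gives

$$\|u_i\|^2,\ \|v_j\|^2,\ \|M_k\|_F^2,\ \|M_kv_j\|^2,\ \|M_k^\top u_i\|^2\ \le\ \Lambda. \tag{2}$$

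*Weights.* Fix a sign $\sigma\in\{\pm1\}$. From a thin singular value decomposition $M_k=USV^\top$, define

$$D_k=\begin{pmatrix}U\\ \sigma V\end{pmatrix}S\begin{pmatrix}U\\ \sigma V\end{pmatrix}^{\!\top}=\begin{pmatrix}USU^\top&\sigma M_k\\ \sigma M_k^\top&VSV^\top\end{pmatrix},\qquad \Sigma_k=I+D_k.$$

The matrix $D_k$ is positive semidefinite, and its diagonal blocks do not depend on $\sigma$. For a standard Gaussian vector $z=(z_1,z_2)\in\mathbb R^{r_1}\times\mathbb R^{r_2}$, let

$$F_i=e^{u_i^\top z_1},\qquad G_j=e^{v_j^\top z_2},\qquad H_k=(\det\Sigma_k)^{-1/2}\,e^{z^\top(I-\Sigma_k^{-1})z/2}.$$

Thus $H_k$ is the density of $\mathcal N(0,\Sigma_k)$ relative to the standard Gaussian measure.

Fix a cell $(i,j,k)$, drop the indices, and write $w=(u,v)$. Then

$$\mathbb E[FGH]=e^{w^\top\Sigma w/2}=e^{q_{ijk}+\sigma\lambda y_{ijk}}, \tag{3}$$

where

$$q_{ijk}=\tfrac12\big(\|w\|^2+u^\top USU^\top u+v^\top VSV^\top v\big)$$

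is nonnegative and independent of $\sigma$.

*Truncation.* Reweight the standard Gaussian measure by $FGH/\mathbb E[FGH]$. The resulting law is $\mathcal N(\Sigma w,\Sigma)$, so under it we may write $z=\Sigma w+\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. By (2),

$$\|D\|_F^2=4\|M\|_F^2\le4\Lambda,\qquad \|Dw\|^2=2\|SU^\top u+\sigma SV^\top v\|^2\le8\Lambda.$$

Since $\Lambda\ge1$, it follows that $\|\Sigma w\|\le\sqrt{18\Lambda}$ and that $\Sigma$ has operator norm at most $3\sqrt\Lambda$. Hence $\log F$ and $\log G$ have mean at most $\sqrt{18}\,\Lambda$ and variance at most $3\Lambda^2$. Moreover,

$$\log H=\tfrac12\big(\xi^\top D\xi-\log\det\Sigma\big)+\tfrac12w^\top\Sigma Dw+\xi^\top\Sigma^{1/2}Dw .$$

Applying $x-\log(1+x)\le x^2/2$ to the eigenvalues of $D$ bounds the mean of $\log H$ by

$$\tfrac14\|D\|_F^2+\tfrac12\|\Sigma w\|\,\|Dw\|\le7\Lambda.$$

Its variance is $\frac12\|D\|_F^2+\|\Sigma^{1/2}Dw\|^2\le26\Lambda^2$.

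By Chebyshev's inequality, each of the three logarithms exceeds $20\Lambda$ with probability at most $2/13$. With $T=e^{20\Lambda}$, the event $F,G,H\le T$ therefore carries at least half of the expectation in (3).

*The random box.* Draw a standard Gaussian $z$ and independent uniform numbers $\omega_1,\omega_2,\omega_3\in[0,T]$. Form the possibly empty box

$$\{i:\omega_1\le F_i\le T\}\times\{j:\omega_2\le G_j\le T\}\times\{k:\omega_3\le H_k\le T\}.$$

It contains a given cell with probability $P_{ijk}=T^{-3}\,\mathbb E[FGH\,\mathbf 1\{F,G,H\le T\}]$. Consequently,

$$\tfrac12T^{-3}e^{q_{ijk}+\sigma\lambda y_{ijk}}\le P_{ijk}\le T^{-3}e^{q_{ijk}+\sigma\lambda y_{ijk}}. \tag{4}$$

*Choice of sign.* For $b\in\{0,1\}$, let $Q_b$ be the average over all cells of $e^{q_{ijk}}\mathbf 1\{y_{ijk}=b\}$. These numbers do not depend on $\sigma$, and $Q_0+Q_1\ge1$. Choose $b$ with $Q_b\ge Q_{1-b}$ and take $\sigma=2b-1$.

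Let $X$ be the fraction of all cells that lie in the random box and have value $b$. Define $X'$ likewise for the value $1-b$. By (4),

$$\mathbb EX\ge\tfrac12T^{-3}e^{\lambda b}Q_b,\qquad \mathbb EX'\le T^{-3}e^{\lambda b-\lambda}Q_b.$$

Hence $\mathbb E[X-\frac14e^\lambda X']\ge\frac18T^{-3}$. Some outcome therefore has $X\ge\frac18T^{-3}$ and $X'\le4e^{-\lambda}X$. $\square$

To remove the exceptional cells, we iterate the matrix argument of Gavinsky and Lovett [3]. We state this lemma and the next two for every order, since section 3 uses them as well.

**Lemma 3.** *Let $\mathbf Z$ be a real tensor of order $\ell$ with mode ranks at most $\rho$, where $\rho\ge1$. If at most a fraction $\varepsilon=\frac12(2\rho)^{1-\ell}$ of its entries is nonzero, then $\mathbf Z$ vanishes on a sub-box of density at least $2^{-\ell}$.*

*Proof.* The case $\ell=1$ is immediate. For $\ell>1$, select the mode-1 slices in which at most a fraction $2\varepsilon$ of the entries is nonzero. At least half of the slices are selected. Choose a basis of their span from among them, and let $\mathbf Z'$ be a generic linear combination of this basis.

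The support of $\mathbf Z'$ is the union of the supports of the basis. It has density at most $2\rho\varepsilon$ and contains the support of every selected slice. By induction, $\mathbf Z'$ vanishes on a box of density at least $2^{1-\ell}$. All selected slices vanish there too. $\square$

For matrices, Nisan and Wigderson [12] obtain a partition from the observation that a zero rectangle halves the rank on its rows or on its columns. The same observation for an unfolding may restrict two modes at once, and the remainder is then not a box. We need a measure of progress that improves when only one mode is restricted.

Given a sub-box $A_1'\times\dots\times A_\ell'$ of $A_1\times\dots\times A_\ell$, its *$n$-th slab* is the box obtained by replacing only $A_n$ with $A_n'$.

**Lemma 4.** *Fix $\rho\ge1$, and put $m=\lfloor\log_2\rho\rfloor+1$ and $L_\ell=2^{\ell-2}m^{\ell-1}$. For every $\ell\ge2$ there are classes $\mathcal T_\ell(0),\dots,\mathcal T_\ell(L_\ell)$ of complex tensors of order $\ell$ with the following properties.*

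*(a) The class $\mathcal T_\ell(0)$ contains all tensors with mode ranks at most $\rho$. Every class contains the zero tensors, and $\mathcal T_\ell(L_\ell)$ contains no others.*

*(b) Each class is closed under restriction to sub-boxes. Its members on any fixed box form a Zariski closed set.*

*(c) If $\mathbf X\in\mathcal T_\ell(t)$ with $t<L_\ell$ vanishes on a sub-box, then its restriction to some slab of that sub-box lies in $\mathcal T_\ell(t+1)$.*

*Proof.* Let $\mathcal T_2(t)$ consist of the matrices of rank at most $\rho/2^t$. Properties (a) and (b) are clear, and (c) follows from

$$\operatorname{rank}\begin{pmatrix}0&P\\Q&*\end{pmatrix}\ge\operatorname{rank}P+\operatorname{rank}Q.$$

Now let $\ell\ge3$ and $L=L_{\ell-1}$. Write $\mathcal S(\mathbf X)$ for the span of the mode-1 slices of $\mathbf X$. For integers $0\le p\le m$ and $0\le s,t\le L$, put $\varepsilon_p=\rho/(2^{p+1}L)$. A tensor with mode ranks at most $\rho$ has *type* $(p,s,t)$ if

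1. $\dim\mathcal S(\mathbf X)\le\rho/2^p-s\varepsilon_p$, and
2. some subspace $\mathcal H\subseteq\mathcal S(\mathbf X)$ of codimension at most $t\varepsilon_p$ is contained in $\mathcal T_{\ell-1}(t)$.

Condition 2 is automatic for $t=0$. If $p<m$ and one of $s,t$ equals $L$, then $\dim\mathcal S(\mathbf X)\le\rho/2^{p+1}$, so $\mathbf X$ also has type $(p+1,0,0)$.

Let $\mathcal T_\ell(j)$ consist of the tensors that have a type with $s,t<L$ and $2Lp+s+t\ge j$. Every tensor with mode ranks at most $\rho$ has type $(0,0,0)$. Reaching $j=L_\ell=2Lm$ requires $p=m$, and the tensors with $p=m$ are exactly the zero tensors. This proves (a).

Restricting mode 1 replaces $\mathcal S(\mathbf X)$ by a subspace, with which we intersect $\mathcal H$. Restricting another mode maps $\mathcal S(\mathbf X)$ onto the new span, and we take the image of $\mathcal H$. In both cases the type is preserved.

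The rank conditions are Zariski closed. Condition 2 asks for a subspace $W\subseteq\mathbb C^{A_1}$ of codimension $\min\{\lfloor t\varepsilon_p\rfloor,|A_1|\}$ such that every combination of slices with coefficient vector in $W$ lies in $\mathcal T_{\ell-1}(t)$. By induction, this is a closed condition on the pair $(\mathbf X,W)$. Since the Grassmannian is projective, its projection to $\mathbf X$ is closed. There are finitely many types, so (b) follows.

For (c), let $\mathbf X\ne0$ have type $(p,s,t)$ with $s,t<L$, and suppose it vanishes on $A'_1\times\dots\times A'_\ell$. Let $\mathcal S'$ be the span of the slices indexed by $A_1'$. If $\mathcal S'$ has codimension at least $\varepsilon_p$ in $\mathcal S(\mathbf X)$, then the restriction to the first slab has type $(p,s+1,t)$.

Otherwise $\mathcal H'=\mathcal H\cap\mathcal S'$ has codimension at most $(t+1)\varepsilon_p$. Every member of $\mathcal H'$ lies in $\mathcal T_{\ell-1}(t)$ and vanishes on $A'_2\times\dots\times A'_\ell$. By induction, it enters $\mathcal T_{\ell-1}(t+1)$ when some mode $n\ge2$ is restricted to $A'_n$. These $\ell-1$ alternatives cover $\mathcal H'$ by Zariski closed sets. A vector space is irreducible, so one $n$ works for all of $\mathcal H'$. The restriction of $\mathbf X$ to the $n$-th slab then has type $(p,s,t+1)$.

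In either case $2Lp+s+t$ increases. If a counter reaches $L$, we pass to type $(p+1,0,0)$, which increases this quantity further. $\square$

**Lemma 5.** *Let $\mathbf Y$ be a binary tensor of order $\ell\ge2$ with mode ranks at most $\rho-1$. Suppose that every sub-box contains a monochromatic box of relative density at least $e^{-h}$. Then*

$$\log\chi(\mathbf Y)\le2L_\ell\,\big(h+\log(2\ell\rho)\big).$$

*Proof.* In each mode, keep one representative of each class of equal slices. A monochromatic partition of the resulting sub-box extends to the whole domain. We may thus assume that there are at most $2^{\ell\rho}$ cells.

Give a box the label $(t,t')$ if the restrictions of $\mathbf Y$ and $1-\mathbf Y$ to it lie in $\mathcal T_\ell(t)$ and $\mathcal T_\ell(t')$, respectively. The domain has label $(0,0)$. A box is monochromatic once either coordinate reaches $L_\ell$.

In any other labeled box, take a monochromatic sub-box of relative density at least $e^{-h}$. One of $\mathbf Y$ and $1-\mathbf Y$ vanishes on it. By lemma 4, one of its slabs admits a label with a larger sum $t+t'$. Cut off this slab. The remainder is empty or is a box with the old label, and it has lost at least a fraction $e^{-h}$ of the cells.

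Repeating this exhausts the box after at most $1+\ell\rho e^h\le2\ell\rho e^h$ cuts, and every piece has a larger label sum. After at most $2L_\ell$ such rounds, all pieces are monochromatic. $\square$

*Proof of theorem 2.* Put $\rho=r^2+1$ and $\lambda=\log(32\rho^2)$. All three mode ranks are at most $\rho-1$. Inside any sub-box, lemma 2 gives a box on which $\mathbf Y$ equals some $b\in\{0,1\}$ apart from a fraction at most $\frac12(2\rho)^{-2}$ of the cells. Lemma 3, applied there to $\mathbf Y-b$, gives a monochromatic box. The hypothesis of lemma 5 therefore holds with

$$h=60\Lambda+\log64=O\big((r\log(2r))^{2/3}\big).$$

Since $L_3=O(\log^2(2r))$, the theorem follows. $\square$

*Proof of theorem 1.* The union of optimal partitions of the individual relations is a family as in definition 2. This gives the first inequality.

Given such a family $\{A_t\times B_t\}$, fix a partition of each relation into its members. Let $C_t$ be the set of relations that use the $t$-th member. Then

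$$\mathbf Y=\sum_t\mathbf 1_{A_t}\circ\mathbf 1_{B_t}\circ\mathbf 1_{C_t},$$

where $\circ$ is the outer product. Hence $\mathrm{sdp}(\mathcal G)\ge\text{t-rank}(\mathbf Y)\ge\max(r_1,r_2)$.

Conversely, the all-one boxes of a monochromatic partition give a family as in definition 2. Thus $\mathrm{sdp}(\mathcal G)\le\chi(\mathbf Y)$, and theorem 2 yields $\tau=O(\theta^{2/3}\log^{8/3}(2\theta))$. If $\theta\ge\tau^{3/2}$, the new lower bound is immediate. Otherwise $\log(2\theta)=O(\log(2+\tau))$, and it follows by rearranging. The bound by $\mathrm{scc}_+$ is part of (1). $\square$

**Discussion** Sharing can improve the upper bound exponentially. Take $n$ married couples and, for every subset of the couples, one symmetric relation recording their marriages. The upper bound in (1) is $n2^n$, whereas $\mathrm{sdp}(\mathcal G)=\theta=2n$.

The new lower bound applies to acyclic data and grows whenever the new upper bound does. It also bounds the number of latent components of any exact RESCAL model, since that number is at least $\max(r_1,r_2)$. The maximum is necessary. If relation $k$ links one fixed subject to the $k$-th object, then $r_1=1$ and $\mathrm{sdp}(\mathcal G)=K$.

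With $r=\max(r_1,r_2)$, the earlier arguments give

$$\tau\le\min\{O(r),\ \log K+O(\sqrt r)\},$$

by counting distinct slices and by applying [15] to each relation. The second estimate remains the better one when there are few relations. Theorem 2 improves on both once $\log K$ exceeds $r^{2/3}$ by a sufficiently large polylogarithmic factor. In particular, it improves the worst case over all tensors of a given rank, and it raises the lower bound on $\theta$ from order $\tau$ to $\tau^{3/2-o(1)}$.

Every cut in lemma 5 splits a single index set. The partition is therefore the set of leaves of a deterministic protocol in which each player holds one index and writes on a common blackboard. The usual balancing argument [7] applies: the players test membership in the box of a node with between one third and two thirds of the leaves below it, at a cost of one bit each. Hence the bound of theorem 2 also holds for three-party number-in-hand communication complexity.

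## 3 Relations of Higher Arity

Relations with more than two arguments lead to tensors of higher order. Lemma 2 is specific to order three, but a different argument gives a polynomial saving in the exponent for every fixed order.

**Theorem 3.** *For every $\ell\ge2$ there is a constant $C_\ell$ such that each binary tensor of order $\ell$ with mode ranks at most $r$, where $r\ge1$, satisfies*

$$\log\chi(\mathbf Y)\le C_\ell\,r^{\,1-4^{1-\ell}}.$$

We first show how partitions of the slices yield a large monochromatic box. The proof adapts Lovett's amplification by intersecting random rectangles [9].

**Lemma 6.** *Let $\mathbf Y$ be a binary tensor of order $\ell\ge2$ with mode ranks at most $\rho-1$, where $\rho\ge2$. Suppose that each mode-1 slice has a partition into at most $\chi_0$ monochromatic boxes. Then $\mathbf Y$ has a monochromatic box of density at least $e^{-h}$, where*

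$$h=O_\ell\big(\sqrt\rho\,\log\rho\,\log(\rho\chi_0)\big).$$

*Proof.* Let $\mathbf Z=2\mathbf Y-1$. Write its entries as $z_{iw}$, where $w$ collects the last $\ell-1$ indices, and let $\sigma$ be its more frequent value. Apply lemma 1 to the span of its mode-1 fibers and put $g_{ii'}=a_i^\top a_{i'}$. Then

$$z_{iw}=\sum_{i'}\pi_{i'}g_{ii'}z_{i'w},\qquad |g_{ii'}|\le\rho,\qquad \gamma_i:=\sum_{i'}\pi_{i'}|g_{ii'}|\le\|a_i\|\le\sqrt\rho .$$

Pad each slice partition with empty sets so that it has exactly $\chi_0$ parts. Draw $i'\sim\pi$ and a uniformly random part of slice $i'$. Let $b$ be the value of that slice of $\mathbf Z$ on the part, with $b=1$ for an empty part. Keep each index $i$ with probability

$$\frac{\sqrt\rho-\gamma_i+|g_{ii'}|+\sigma b\,g_{ii'}}{3\rho}\in[0,1].$$

The product of the kept indices and the chosen part contains $(i,w)$ with probability $(\sqrt\rho+\sigma z_{iw})/(3\rho\chi_0)$.

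Intersect $q=\lceil\ell\sqrt\rho\log(2\rho)\rceil$ independent boxes of this kind. Let $X$ and $X'$ be the fractions of all cells that survive and have values $\sigma$ and $-\sigma$, respectively. With $P=(\sqrt\rho+1)/(3\rho\chi_0)$,

$$\mathbb EX\ge\tfrac12P^q,\qquad \mathbb EX'\le\tfrac12P^qe^{-q/\sqrt\rho}\le\tfrac12P^q(2\rho)^{-\ell}.$$

Some outcome therefore has $X-\frac12(2\rho)^\ell X'\ge\frac14P^q$. This box has density at least $\frac14P^q$, and its exceptional cells form a fraction at most $2(2\rho)^{-\ell}\le\frac12(2\rho)^{1-\ell}$. Applying lemma 3 there to $\mathbf Y$ or $1-\mathbf Y$ completes the proof. $\square$

*Proof of theorem 3.* Here $\tilde O$ hides constants and powers of $\log(2r)$ that depend only on $\ell$. Let the domain be $X_1\times\dots\times X_\ell$, and let $V_n$ be the span of the mode-$n$ fibers. For $A\subseteq X_n$, let $d_n(A)$ be the dimension of the restriction of $V_n$ to $A$.

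Fix $\kappa\ge1$, and choose a nonempty set $A_n\subseteq X_n$ that minimizes $d_n(A)+\kappa\log(|X_n|/|A|)$. The box $\mathcal B=\prod_nA_n$ has density at least $e^{-\ell r/\kappa}$, and

$$d_n(A_n)-d_n(A')\le\kappa\log\big(|A_n|/|A'|\big)\qquad\text{for all nonempty }A'\subseteq A_n. \tag{5}$$

A *section* of order $j$ is obtained from $\mathbf Y|_{\mathcal B}$ by fixing any $\ell-j$ indices. We show by induction that every such section has mode ranks at most $s_j$ and satisfies $\log\chi\le s_j$, for numbers $s_j\ge1$ with

$$s_1=1,\qquad s_j=\tilde O(\kappa^2s_{j-1}^4).$$

The case $j=1$ is clear. Let $\mathbf Z\neq0$ be a section of order $j\ge2$, and let $s\le r$ be its largest mode rank. Number its free modes $1,\dots,j$ so that mode 1 has rank $s$. By lemma 6, it has a monochromatic box $\prod_{n\le j}A_n'$ of density at least $e^{-h}$, where $h=\tilde O(\sqrt s\,s_{j-1})$.

For each $n\le j$, choose a set $E_n\subseteq A_n$ of size $d_n(A_n)-d_n(A_n')$ such that, as functionals on $V_n$, the evaluations at $A_n'\cup E_n$ span the evaluations at all points of $A_n$. By (5), $\sum_n|E_n|\le\kappa h$.

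Every mode-1 fiber of $\mathbf Z$ is then a linear combination of the fibers at positions in $\prod_{n=2}^j(A_n'\cup E_n)$. These fibers are of two kinds.

- Those at positions in $\prod_{n=2}^jA'_n$ are constant on $A_1'$. They span at most $|E_1|+1$ dimensions.
- Each of the others belongs to a section of order $j-1$ obtained by fixing an index in some $E_n$. They span at most $s_{j-1}\sum_{n\ge2}|E_n|$ dimensions.

Consequently,

$$s\le1+\kappa h\,s_{j-1}=\tilde O(\kappa\sqrt s\,s_{j-1}^2),$$

which gives $s=\tilde O(\kappa^2s_{j-1}^4)$. Lemma 6 applies with the same parameters to every sub-box of $\mathbf Z$. Lemma 5 therefore gives

$$\log\chi(\mathbf Z)=\tilde O(\sqrt s\,s_{j-1})=\tilde O(\kappa s_{j-1}^3),$$

which completes the induction.

Solving the recurrence yields $s_\ell=\tilde O(\kappa^{\alpha})$ with $\alpha=\frac23(4^{\ell-1}-1)$. The largest part of an optimal partition of $\mathcal B$ is thus a monochromatic box of density at least $\exp(-\ell r/\kappa-s_\ell)$ in the original domain. For $\kappa=r^{1/(\alpha+1)}$, this density is $\exp(-\tilde O(r^{1-1/(\alpha+1)}))$.

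The whole argument applies equally to each sub-box of $\mathbf Y$, so lemma 5 gives $\log\chi(\mathbf Y)=\tilde O(r^{1-1/(\alpha+1)})$. Since $\alpha+1<4^{\ell-1}$, the logarithmic factors are absorbed in the stated bound. $\square$

## 4 Concluding Remarks

The shared diclique partition number bounds the rank of an adjacency tensor from above and, through theorem 2, from below. The underlying partition bounds have exponent $\tilde O(r^{2/3})$ for third-order tensors and a sublinear exponent for every fixed order. They do not settle the log-rank conjecture for tensors, which predicts a polylogarithmic exponent, and we do not claim that $2/3$ is optimal. The strongest examples we know have $\log\chi=\Omega(\log^2r)$ [13]. A natural next step is to reach the exponent $\sqrt r$ that is known for a single relation.
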